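# Convexification of nondegenerate coercive invex programs by an added quadratic argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R^k$ be smooth and coercive with respect to a closed convex pointed cone $K$ with nonempty interior. Suppose that at each critical point some local coordinates give $f$ a $K$-positive definite Hessian. We prove that, for suitable $b_1,\dots,b_N\in\operatorname{int}K$, the map $f(x)+\sum_j w_j^2b_j$ has such a Hessian everywhere in one global coordinate system with convex range. The converse also holds, and the number $k$ is unrestricted. In particular, finitely many smooth coercive functions with positive definite Riemannian Hessians on a Hadamard manifold become simultaneously convex in the ordinary sense. This is false without the added variables. If the added quadratic map may have a linear term, the smooth coercive maps that can be treated are exactly the $K$-invex maps whose weighted sums have nonsingular Hessians at their critical points. For $K=\mathbb R^k_+$, it then suffices to add $O(k(n+k))$ variables.

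*2020 Mathematics Subject Classification.* 90C26, 90C29, 90C46, 26B25

*Keywords.* Multiobjective programming, Cone invexity, Geodesic convexity, Hidden convexity, Mixed duality

## 1 Introduction

A landscape can look rugged or gentle according to the map on which it is drawn. The same is true of a mathematical program. Its solutions, multipliers and first-order duals do not depend on the coordinates, but its convexity does. Much of generalized convexity is an attempt to isolate the part of convexity that survives a change of variables.

Hanson [12] introduced invex functions. Craven [4] named them, as "invariant convex", because a convex map composed with a diffeomorphism is invex. Rapcsák [15] studied geodesic convexity in optimization, and Pini [14] related convexity along curves to invexity. Xu [16] formulated mixed type duals for multiobjective programs. Kailey and Gupta [13] proved mixed second-order symmetric duality over arbitrary cones for an objective that is a sum of two maps with separate arguments. At the solutions given by their strong duality theorem the second-order vectors vanish, and their bonvexity inequality reduces to that of invexity.

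Behind these results lies the converse of Craven's observation: how far is an invex program from a convex program in other coordinates? Craven [5] surveyed the relations between the two classes. For one function the question is well understood; see Grüne et al. [10] and Boumal et al. [1]. The latter show that a smooth coercive function with a single, nondegenerate critical point is quadratic in suitable coordinates. They also treat smooth Polyak–Łojasiewicz functions on $\mathbb R^n$ by adding one dummy variable.

Duality, however, needs common coordinates for all objectives and constraints. So do the algorithms for hidden convexity of Fatkhullin et al. [7], who also show that the problem with inconsistent coordinates is NP-hard. Zheng et al. [18] constructed convex liftings for particular control problems. Chandrasekaran et al. [3] derived convex reformulations from continuously varying optimizers of the Lagrangian.

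We show that the question has an exact answer, for every number of functions, once a second argument is added as in [13]. All our maps are smooth and coercive, and convexity is understood with positive definite Hessians. Theorem 1 states that a map which is convexifiable locally at its critical points is convexifiable globally after squares of new variables are added. This covers geodesically convex maps, and it changes neither the efficient solutions nor the first-order duals. Theorem 3 states that invexity with nonsingular Hessians at critical points is equivalent to convexifiability after a strongly convex quadratic map in new variables is added. These are existence theorems. We make no claim about the cost or conditioning of the coordinates.

Section 2 contains the definitions and four lemmas. Section 3 proves the main theorems and their consequence for duality. Section 4 treats geodesic convexity and gives two examples on the necessity of the added terms. Section 5 lists open questions.

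## 2 Notations and preliminaries

Smooth means $C^\infty$. The cone $K\subset\mathbb R^k$ is closed, convex and pointed, and $e\in\operatorname{int}K$ is fixed. We write $a\ge_K b$ if $a-b\in K$, and $a>_K b$ if $a-b\in\operatorname{int}K$. With $K^*$ the positive polar cone, the set
$$\Lambda=\{\lambda\in K^*:\lambda^Te=1\}$$
is compact and convex, and $a>_K0$ if and only if $\lambda^Ta>0$ for all $\lambda\in\Lambda$.

For a map $g$ we put $g_\lambda=\lambda^Tg$. Its Jacobian is $\nabla g$, its second derivative along $h$ is $\nabla^2g[h,h]$, and
$$\mathcal B_g(y,y')=g(y)-g(y')-\nabla g(y')(y-y').$$
A *quadratic form* is a homogeneous quadratic map, possibly vector valued. Let $f:\mathbb R^n\to\mathbb R^k$ be smooth.

**Definition 1** [4, 12] The map $f$ is *$K$-invex* if there is a kernel $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ such that, for all $x,u$,
$$E(x,u):=f(x)-f(u)-\nabla f(u)\eta(x,u)\in K. \tag{1}$$
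It is *strongly $K$-invex with a smooth kernel* if $\eta$ can be chosen smooth, with $\eta(u,u)=0$, so that on each ball $E(x,u)\ge_K c|x-u|^2e$ for some $c>0$.

**Definition 2** A map $g$ is *strongly $K$-convex at* $z$ if $\nabla^2g_\lambda(z)\succ0$ for all $\lambda\in\Lambda$. The map $f$ is *convexifiable* if there are a bounded open convex set $\Omega\subset\mathbb R^n$ and a diffeomorphism $\psi$ of $\Omega$ onto $\mathbb R^n$ such that $f\circ\psi$ is strongly $K$-convex at every point.

**Definition 3** The map $f$ is *locally convexifiable at* $u$ if there is a quadratic form $\Gamma:\mathbb R^n\to\mathbb R^n$ with
$$\nabla^2f(u)[h,h]-\nabla f(u)\Gamma(h)>_K0\qquad\text{for all }h\ne0. \tag{2}$$

By the chain rule, (2) says that $f$ is strongly $K$-convex at $u$ in some local coordinates. One may use the chart $h\mapsto u+h-\frac12\Gamma(h)$. This condition goes back to Craven [4].

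**Definition 4** The map $f$ is *coercive* if $\min_{\lambda\in\Lambda}f_\lambda(x)\to\infty$ as $|x|\to\infty$. A point $u$ is *critical* if $\nabla f_\lambda(u)=0$ for some $\lambda\in\Lambda$, and $\Sigma$ is the set of critical points. A smooth coercive map is *regular* if $\nabla^2f_\lambda(u)\succ0$ whenever $\lambda\in\Lambda$ and $\nabla f_\lambda(u)=0$.

We use two elementary facts repeatedly.

- **(F1)** If a compact convex set of linear functionals does not contain $0$, then all its members are positive on some common vector.
- **(F2)** Let $\alpha$ and $\beta\ge0$ be continuous on a compact set, with $\alpha>0$ wherever $\beta=0$. Then $\alpha+L\beta>0$ for all large $L$.

The first lemma is a form of the stationary point characterization of invexity [6].

**Lemma 1.** *A smooth coercive map $f$ is regular if and only if it is $K$-invex and each $f_\lambda$, $\lambda\in\Lambda$, has a nonsingular Hessian at its critical points. In that case each $f_\lambda$ has exactly one critical point, which is its minimizer, and $\Sigma$ is compact. Moreover, for $x\ne u$ one can choose $\eta(x,u)$ with $E(x,u)>_K0$.*

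**Proof** Invexity makes every critical point of $f_\lambda$ a minimizer, so a nonsingular Hessian there is positive definite.

Conversely, let $f$ be regular. Every trajectory of $-\nabla f_\lambda$ is bounded in forward time and converges to a nondegenerate local minimizer. The basins of these minimizers are open, disjoint and cover $\mathbb R^n$, so there is only one. The set $\Sigma$ is closed, and it is bounded by coercivity.

If no $\eta$ gives $E(x,u)>_K0$, separation yields $\lambda\in\Lambda$ with $\nabla f_\lambda(u)=0$ and $f_\lambda(x)\le f_\lambda(u)$. Hence $x=u$. Taking $\eta(u,u)=0$ completes a kernel. □

**Lemma 2.** *Let $Z$ be a compact subset of an open convex cone $C$ in a finite-dimensional space. There are $c_1,\dots,c_l\in C$ and smooth functions $\alpha_j$ on that space with $z=\sum_j\alpha_j(z)^2c_j$ for all $z\in Z$.*

**Proof** Each point of $Z$ has positive coordinates in some basis contained in $C$. Near that point the coordinates have smooth square roots. Combine finitely many such representations, using smooth cutoff functions whose squares sum to $1$ on $Z$. □

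The next lemma is of a known type; see Ghomi [9] and Yan [17].

**Lemma 3.** *Let $g$ be a real function, smooth near a compact set $Z\subset\mathbb R^d$. Suppose that $\nabla^2g\succ0$ on $Z$ and $\mathcal B_g(y,y')>0$ for distinct $y,y'\in Z$. Then $g$ agrees near $Z$ with a smooth function on $\mathbb R^d$ whose Hessian is everywhere positive definite.*

**Proof** There are a compact neighbourhood $T$ of $Z$ and $c>0$ with $\mathcal B_g(y,y')\ge c|y-y'|^2$ on $T\times T$. This follows from Taylor's formula for nearby pairs and from continuity for the others. The function
$$\bar g(y)=\max_{y'\in T}\{g(y')+\nabla g(y')(y-y')+c|y-y'|^2\}$$
equals $g$ on $T$, and $\bar g-c|y|^2$ is convex. Its mollifications $g_\delta$ satisfy $\nabla^2g_\delta\succeq2cI$ and tend to $g$ in $C^2$ on compact subsets of $\operatorname{int}T$. Let $\zeta$ be a cutoff function supported in $\operatorname{int}T$ and equal to $1$ near $Z$. Then $g_\delta+\zeta(g-g_\delta)$ works for small $\delta$. □

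The last lemma shows that it is enough to convexify on one convex set containing the critical points. Its proof combines a flow, as in [1, 10], with the classical device of composing with a steep function [8].

**Lemma 4.** *Let $f:\mathbb R^d\to\mathbb R^k$ be regular, let $D\subset\mathbb R^d$ be compact and convex, and let $\psi_0$ be a smooth map from a neighbourhood of $D$ to $\mathbb R^d$. Suppose that*

*(i) $\psi_0$ is injective on $D$ and $\Sigma\subset\psi_0(D)$;*

*(ii) at each point of $D$, the Jacobian $\nabla\psi_0$ is invertible and $f\circ\psi_0$ is strongly $K$-convex.*

*Then $f$ is convexifiable.*

**Proof** On a small neighbourhood of $D$, the map $\psi_0$ is a diffeomorphism onto its image and $f\circ\psi_0$ is strongly $K$-convex. Choose a smooth $\rho$ with $\nabla^2\rho\succeq2I$ and $\rho<0$ on $D$, such that $U=\{\rho\le0\}$ lies in this neighbourhood. To obtain it, mollify the distance to $D$, add a small multiple of $|z|^2$, subtract a constant and rescale. Put $B=\psi_0(U)$.

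Let $z\in\partial U$, and let $z_\lambda\in D$ be the minimizer of $f_\lambda\circ\psi_0$. Both $\nabla\rho(z)$ and $\nabla(f_\lambda\circ\psi_0)(z)$ are positive on $z-z_\lambda$, so no convex combination of them vanishes. By (F1), some direction at $z$ increases $\rho$ and every $f_\lambda\circ\psi_0$. Outside $B$ there are no critical points, so some direction increases every $f_\lambda$.

A partition of unity now gives a smooth vector field $V$ that points strictly outward on $\partial B$ and satisfies $\nabla f\,V>_K0$ outside $\operatorname{int}B$. After multiplication by a positive function, $V$ is bounded and has a complete flow $\Phi_t$.

A backward trajectory starting outside $B$ stays in a compact sublevel set of $f_\lambda$ until it meets $B$. There $f_\lambda$ decreases at a rate bounded away from zero, so the trajectory does meet $B$. It crosses $\partial B$ only once. Thus $(z,t)\mapsto\Phi_t(\psi_0(z))$ is a diffeomorphism of $\partial U\times[0,\infty)$ onto $\mathbb R^d\setminus\operatorname{int}B$.

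Put $H(z,t)=f_\lambda(\Phi_t(\psi_0(z)))$. Choose $\delta_0,t_0>0$ so small that the collar $\{0\le\rho\le\delta_0\}$ lies in the chart, $V$ has positive derivative on $\rho$ there, and $H_{zz}\succ0$ there for $0\le t\le t_0$ and all $\lambda$. On the collar $H_t>0$ for all $t\geq0$. By compactness there is a smooth increasing function $C(t)\ge1$ with
$$\|H_{zz}\|,\ |H_{zt}|,\ |H_{tt}|\le C(t)H_t,$$
uniformly in $z$ and $\lambda$. Define
$$\mu(t)=C(t)^{-1}\exp\Big(-2\int_0^tC\Big),\qquad J(t)=\int_0^t\mu .$$
Then $J(\infty)<\infty$. For $0<\delta<\min(\delta_0,1/4)$, define a smooth function $\tau$ on $(-\infty,\delta)$ by $\tau(r)=0$ for $r\le0$ and
$$J(\tau(r))=J(\infty)\exp(1/\delta-1/r)\qquad(0<r<\delta).$$
It increases to $\infty$ as $r\to\delta$. For $r>0$,
$$\tau'=\frac{J(\tau)}{r^2\mu(\tau)},\qquad \tau''\ge\frac{\tau'}{2\delta^2}+2C(\tau)\tau'^2 .$$
Take $\delta$ so small that $J(t_0)>\delta^2$ and $2\delta^2C(t_0)^2\le1$. Considering $\tau\ge t_0$ and $\tau\le t_0$ separately, we get
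$$\tau'>C(\tau)\ \text{ when }\tau\ge t_0,\qquad \tau''\ge C(\tau)^2\tau'+C(\tau)\tau'^2\ \text{ always}. \tag{3}$$

On $\Omega=\{\rho<\delta\}$ put $\psi(z)=\Phi_{\tau(\rho(z))}(\psi_0(z))$. This map equals $\psi_0$ on $U$. On each trajectory leaving $\partial U$ it replaces the time $t$ by $t+\tau(\rho)$, which has derivative at least $1$ and range $[0,\infty)$. Hence $\psi$ is a diffeomorphism of $\Omega$ onto $\mathbb R^d$.

For $z\in\Omega\setminus U$ and $a=\nabla\rho(z)h$,
$$\begin{aligned}\nabla^2(f_\lambda\circ\psi)[h,h]&=H_{zz}[h,h]+2\tau'aH_{zt}h+\tau'^2a^2H_{tt}+H_t\big(\tau''a^2+\tau'\nabla^2\rho[h,h]\big)\\&\ge H_{zz}[h,h]+H_t\tau'|h|^2+H_ta^2\big(\tau''-C^2\tau'-C\tau'^2\big).\end{aligned}$$
By (3) and the choice of $t_0$, this is positive for $h\ne0$. □

## 3 Multiobjective programs with an added quadratic argument

Given $b_1,\dots,b_N\in\operatorname{int}K$, we consider the map of two arguments
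$$F(x,w)=f(x)+\sum_{j=1}^Nw_j^2\,b_j,\qquad(x,w)\in\mathbb R^n\times\mathbb R^N. \tag{4}$$

**Theorem 1 (Local to global convexification).** *Let $f:\mathbb R^n\to\mathbb R^k$ be smooth and coercive. The following are equivalent.*

*(a) The map $f$ is locally convexifiable at every critical point.*

*(b) The map $f$ is strongly $K$-invex with a smooth kernel.*

*(c) For some $N$ and some $b_1,\dots,b_N\in\operatorname{int}K$, the map (4) is convexifiable.*

**Proof** We write $h=x-u$.

*(c) implies (a).* The map $F$ satisfies (2) at $(u,0)$, and $\nabla F(u,0)=(\nabla f(u),0)$. Restricting to directions $(h,0)$ gives (2) for $f$.

*(b) implies (a).* The function $E_\lambda(x,u)-c|h|^2$ has a local minimum at $x=u$. Thus (2) holds with $\Gamma(h)=\nabla^2_{xx}\eta(u,u)[h,h]$.

*(a) implies (b).* Multiplying (2) by $\lambda$ shows that $f$ is regular. At a noncritical point $u$, (F1) gives $V$ with $\nabla f(u)V>_K0$, and (2) holds with $\Gamma(h)=-L|h|^2V$ for large $L$. So (2) holds everywhere.

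We seek the kernel in the form
$$\eta(x,u)=h+T_{x,u}(h), \tag{5}$$
where $T_{x,u}$ is a quadratic form. Near each point of $\mathbb R^n\times\mathbb R^n$, some constant $T$ gives $E\ge_Kc|h|^2e$ with $c>0$. On the diagonal take $T=\Gamma/2$ and use Taylor's formula. Off the diagonal use Lemma 1. Since $E$ is affine in $T$, a partition of unity gives a smooth $T_{x,u}$ as required.

*(a) implies (c).* We construct a convex map $G$ in more variables, write it as $F$ composed with an embedding, and thicken the embedding to a chart.

**Step 1: a kernel of finite rank.** Let $W$ be a closed ball with $\Sigma\subset\operatorname{int}W$. Approximate the coefficients of $T_{x,u}$ in (5) uniformly on $W\times W$ by polynomials. This changes $E$ by at most an arbitrarily small multiple of $|h|^2$. We obtain a polynomial $\eta$ and $c>0$ with
$$E(x,u)\ge_K3c|h|^2e\qquad(x,u\in W). \tag{6}$$
Let $s(x)=(x,\sigma(x))$ list the nonconstant monomials up to a sufficiently high degree. Since $\eta=h+O(|h|^2)$, there is a smooth matrix function $A$ with
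$$\eta(x,u)=A(u)(s(x)-s(u)),\qquad A(u)\nabla s(u)=I. \tag{7}$$
From now on we use only regularity, (6) and (7).

**Step 2: reduction to scalar functions.** Fix a basis $e_1,\dots,e_k$ of $\mathbb R^k$ that lies in $K$ and has sum $e$. Choose $\delta>0$ so that vectors of length at most $2\delta$ have coordinates in $[-c,c]$ in this basis. Put $E_0=E-2c|h|^2e$. Let $\mathcal C$ be the open convex cone of quadratic forms $Q:\mathbb R^n\to\mathbb R^k$ with $Q(v)>_K0$ for $v\ne0$.

Fix $a\in W$. For $u\in W$ we can write $E_0(a,u)=Q^u(u-a)$, with $Q^u\in\mathcal C$ smooth in $u$. Near $a$ use Taylor's formula with integral remainder, together with (6). Away from $a$ use
$$Q^u(v)=|v|^2E_0(a,u)/|u-a|^2,$$
and join the two by a cutoff function.

Applying Lemma 2 to $\{Q^u:u\in W\}$ gives a quadratic form $Q_a$ with values in $K$ and a smooth vector function $\theta_a$ on $\mathbb R^n$ such that
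$$\theta_a(a)=0,\qquad E_0(a,u)=Q_a(\theta_a(u))\quad(u\in W).$$
The difference
$$\Delta_a(x,u)=E_0(x,u)-Q_a(\theta_a(x)-\theta_a(u))$$
vanishes with its first derivatives on the diagonal. It also vanishes for $x=a$ and $u\in W$, so $\nabla^2_{uu}\Delta_a(x,u)\to0$ uniformly in $u\in W$ as $x\to a$. By Taylor's formula, $|\Delta_a(x,u)|\le\delta|h|^2$ for all $u\in W$ and all $x\in W$ near $a$.

Cover $W$ by finitely many such neighbourhoods and take a subordinate partition of unity. After adding a small constant to each member, we have smooth positive functions $\chi_a$ with
$$\Big|E_0(x,u)-\sum_a\chi_a(x)Q_a(\theta_a(x)-\theta_a(u))\Big|\le2\delta|h|^2\qquad(x,u\in W). \tag{8}$$

Append the coordinates $t_a=\chi_a(x)$ and $z_a=\chi_a(x)\theta_a(x)$ to $\sigma$, and append zero columns to $A$. Then (7) remains true. On the convex set $O=\{t_a>0\text{ for all }a\}$ define
$$G_0=\sum_aQ_a(z_a)/t_a .$$
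This is a sum of perspective functions, as in disjunctive programming [2], so every $\lambda^TG_0$ is convex. Direct expansion gives
$$\mathcal B_{G_0}(s(x),s(u))=\sum_a\chi_a(x)Q_a(\theta_a(x)-\theta_a(u)). \tag{9}$$

**Step 3: the convex map.** Let $\sigma$ have $m$ components. For $y=(u,y'')\in\mathbb R^n\times\mathbb R^m$ put
$$\xi=y''-\sigma(u),\qquad p_0(y)=u+A(u)(y-s(u)).$$
Let $S=\{\xi=0\}$, which is the image of $s$. By (7), $p_0(s(u))=u$ and $\nabla p_0(s(u))=A(u)$. Hence
$$\mathcal B_{f\circ p_0}(s(x),s(u))=E(x,u).$$
Write $f\circ p_0-G_0=\sum_ig_ie_i$. By (8) and (9),
$$\mathcal B_{g_i}(s(x),s(u))\ge c|h|^2\qquad(x,u\in W). \tag{10}$$

In particular, at points of $s(W)$ the Hessian of $g_i$ is positive definite on the tangent space of $S$. This space is the kernel of $\nabla\xi$. By (F2), there is $L>0$ such that every $g_i+L|\xi|^2$ has a positive definite Hessian on $s(W)$. Consequently
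$$f\circ p_0+L|\xi|^2e\ \text{ is strongly $K$-convex at each point of }s(W). \tag{11}$$

The function $|\xi|^2$ vanishes with its gradient on $S$. By (10), Lemma 3 therefore applies to $g_i+(L+1)|\xi|^2$ and $Z=s(W)$. Let $\tilde g_i$ be the resulting functions. Then $G=G_0+\sum_i\tilde g_ie_i$ is strongly $K$-convex on all of $O$, and
$$G=f\circ p_0+(L+1)|\xi|^2e\qquad\text{near }s(W). \tag{12}$$

If $u$ minimizes $f_\lambda$, then $\nabla G_\lambda(s(u))=0$ by (12). Strict convexity gives
$$G_\lambda(y)>\min f_\lambda\qquad(y\in O\setminus S,\ \lambda\in\Lambda). \tag{13}$$

**Step 4: a point below each value of $G$.** Let $D$ be the convex hull of $s(\Sigma)$. Choose a bounded open convex set $Y\supset D$ whose closure lies in $O\cap(\operatorname{int}W\times\mathbb R^m)$. Choose $r>0$ so that (12) holds at all $y\in\overline Y$ with $|\xi|\le3r$.

For $x\in\mathbb R^n$ and $y\in O\setminus S$, the set
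$$\Lambda(x,y)=\{\lambda\in\Lambda:f_\lambda(x)\ge G_\lambda(y)\}$$
is compact and convex. By (13) and Lemma 1, $\nabla f_\lambda(x)\ne0$ for each $\lambda$ in it. By (F1), some vector $X$ satisfies
$$\nabla f_\lambda(x)X<-1\qquad\text{for all }\lambda\in\Lambda(x,y). \tag{14}$$
By compactness of $\Lambda$, the same vector works near $(x,y)$. A partition of unity gives a smooth field $X(x,y)$ satisfying (14).

Let $x(t;y)$ solve $\dot x=X(x,y)$ with $x(0;y)=p_0(y)$, and put
$$\varphi(t)=\max_{\lambda\in\Lambda}\{f_\lambda(x(t;y))-G_\lambda(y)\}.$$
By (14), $\varphi$ decreases at rate at least $1$ while it is nonnegative, and once negative it stays negative. By coercivity, the solution exists for all $t\ge0$. Since $\varphi(0)$ is bounded on $\overline Y$, there is $t_1>0$ with $\varphi(t_1)<0$ for all $y\in\overline Y\setminus S$.

Take a smooth $\zeta$ with values in $[0,1]$, equal to $0$ for $|\xi|\le2r$ and to $1$ for $|\xi|\ge3r$. Put $p(y)=x(t_1\zeta(y);y)$ off $S$, and $p=p_0$ on $S$. Then $p$ is smooth. By (12), $\varphi(0)<0$ where $0<|\xi|\le3r$. Hence on $\overline Y$
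$$G(y)-f(p(y))=|\xi|^2\gamma(y), \tag{15}$$
where $\gamma$ is smooth, $\gamma>_K0$, and $\gamma=(L+1)e$ for $|\xi|\le2r$.

**Step 5: the embedding.** Take a smooth $\beta$ with values in $[0,1]$, equal to $1$ for $|\xi|\le r$ and to $0$ for $|\xi|\ge2r$. For small $\varepsilon>0$, Lemma 2 gives $c_1,\dots,c_l\in\operatorname{int}K$ and smooth functions $\alpha_j(y)$ with
$$\gamma-L\beta^2e-\varepsilon^2(1+|u|^2)e=\sum_{j=1}^l\alpha_j^2c_j\qquad\text{on }\overline Y.$$
Define $w(y)=(w^0,w^1,\dots,w^{l+1})$ and a quadratic form $q$ by
$$w^0=\beta\xi,\qquad w^1=\varepsilon\,\xi\otimes(1,u),\qquad w^{j+1}=\alpha_j\xi,$$
$$q(w)=L|w^0|^2e+|w^1|^2e+\sum_{j=1}^l|w^{j+1}|^2c_j .$$
Then $F(x,w)=f(x)+q(w)$ has the form (4), with
$$N=m(n+l+2). \tag{16}$$
By (15), the map $\iota(y)=(p(y),w(y))$ satisfies $F\circ\iota=G$ on $Y$.

The block $w^1$ determines $\xi$, and it determines $u$ when $\xi\ne0$. When $\xi=0$ we have $p(y)=u$. Thus $\iota$ is injective. The same argument applied to differentials shows that $\iota$ is an immersion.

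**Step 6: the chart.** Near $S$, the first two blocks of $\iota$ are $(p_0,\xi)$, and their Jacobian is invertible. So there $\nabla\iota$ has a smooth left inverse with kernel $\{x=0,\ w^0=0\}$. Join it to the Moore–Penrose left inverse by a cutoff function. The kernels of the resulting left inverses form a vector bundle over the convex set $Y$, and this bundle is trivial.

Hence there is a smooth family of linear injections $\nu(y):\mathbb R^{N-m}\to\mathbb R^{n+N}$ whose ranges complement those of $\nabla\iota(y)$ and equal $\{x=0,\ w^0=0\}$ near $S$. For $M\ge0$ put
$$\psi_0(y,v)=\iota(y)+\nu(y)v+M|v|^2(0,w(y)).$$
On $D\times\{0\}$ this map is injective and has an invertible Jacobian. The second derivative of $F_\lambda\circ\psi_0$ at $(y,0)$ along a unit vector $(\dot y,\dot v)$ is
$$\mathcal H+4M|\dot v|^2q_\lambda(w(y)), \tag{17}$$
where $\mathcal H$ does not depend on $M$. The coefficient of $M$ is nonnegative, and it vanishes only if $\dot v=0$ or $y\in S$.

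If $\dot v=0$, then $\mathcal H=\nabla^2G_\lambda(y)[\dot y,\dot y]>0$. If $y\in S$, let $w'$ denote the blocks of $w$ other than $w^0$, and let $q'$ be the corresponding part of $q$. Since $w'(y)=0$,
$$\mathcal H=\nabla^2\big(f_\lambda\circ p_0+L|\xi|^2\big)[\dot y,\dot y]+2q'_\lambda\big(\nabla w'(y)\dot y+\nu(y)\dot v\big).$$
This is positive by (11) if $\dot y\neq0$, and by injectivity of $\nu(y)$ if $\dot y=0$.

By (F2), for large $M$ the expression (17) is positive for all $y\in D$, all $\lambda\in\Lambda$ and all unit vectors. Finally, $F$ is regular, and its critical set is
$$\Sigma\times\{0\}=\iota(s(\Sigma))\subset\psi_0(D\times\{0\}).$$
Lemma 4 shows that $F$ is convexifiable. □

The next result uses the rank condition familiar from the study of Pareto sets [11].

**Theorem 2 (Number of added variables).** *Let $f:\mathbb R^n\to\mathbb R^k$ be regular, and suppose that $\nabla f$ has rank $k-1$ at every critical point. Then statement (c) of Theorem 1 holds. If $K=\mathbb R^k_+$, it holds with $N=(k+1)(n+k+2)$.*

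**Proof** Let $W$ be as in Step 1 and $h=x-u$. For an $n\times k$ matrix $B$ and a vector $V$, consider
$$\eta(x,u)=h+B\,\mathcal B_f(x,u)-|h|^2V.$$
This has the form (7) with $\sigma(x)=(f(x),|x|^2)$, and
$$E(x,u)=(I-\nabla f(u)B)\,\mathcal B_f(x,u)+|h|^2\nabla f(u)V.$$

Fix $a\in W$. If $a\notin\Sigma$, take $B=0$ and a large multiple $V$ of a vector on which $\nabla f(a)$ has a value in $\operatorname{int}K$.

If $\nabla f_\lambda(a)=0$ with $\lambda\in\Lambda$, the range of $\nabla f(a)$ is $\lambda^\perp$. Take $V=0$, and choose $B$ with $\nabla f(a)B=I-e\lambda^T$. Then
$$E(x,a)=(f_\lambda(x)-f_\lambda(a))\,e .$$
The scalar factor is positive for $x\ne a$ and has a positive definite Hessian at $a$.

In both cases there is $c>0$ with $E(x,u)\ge_Kc|h|^2e$ for all $x\in W$ and all $u$ near $a$. Here we use Taylor's formula for $x$ near $a$, and compactness for other $x$. A partition of unity in $u$ gives (6) and (7), so Steps 2–6 apply.

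For $K=\mathbb R^k_+$, take the standard basis and $e=(1,\dots,1)$. Then (10) follows from (6) with $G_0=0$ and $O$ the whole space. Thus Step 2 is unnecessary and $m=k+1$. In Step 5 we can take $l=k$, because a compact subset of $\operatorname{int}\mathbb R^k_+$ has positive coordinates in the basis $e_j+\delta e$ for small $\delta>0$. Formula (16) gives $N$. □

**Theorem 3 (Characterization of invexity).** *Let $f:\mathbb R^n\to\mathbb R^k$ be smooth and coercive. The following are equivalent.*

*(a) The map $f$ is $K$-invex, for some possibly discontinuous kernel, and each $f_\lambda$, $\lambda\in\Lambda$, has a nonsingular Hessian at its critical points.*

*(b) There is a strongly $K$-convex polynomial map $g$ of degree two, in new variables $z$, such that $f(x)+g(z)$ is convexifiable.*

*If these hold, then for every $\varepsilon>0$ one can take $z=(y,w)\in\mathbb R^k\times\mathbb R^N$ and*
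$$g(y,w)=\varepsilon y+|y|^2e+\sum_{j=1}^Nw_j^2b_j,\qquad b_j\in\operatorname{int}K.$$
*If $K=\mathbb R^k_+$, one can also take $N=(k+1)(n+2k+2)$.*

**Proof** Assume (a). By Lemma 1, $f$ is regular, and hence so is
$$\tilde f(x,y)=f(x)+\varepsilon y+|y|^2e.$$
If $\mu\in\mathbb R^k$ satisfies $\mu^T\nabla\tilde f(x,y)=0$, then $\varepsilon\mu+2(\mu^Te)y=0$. Such $\mu$ form a space of dimension at most one. Thus $\nabla\tilde f$ has rank $k-1$ at its critical points, and Theorem 2 applies to $\tilde f$.

Assume (b), and let $\nabla f_\lambda(u)=0$. If $z_\lambda$ minimizes $g_\lambda$, then $(u,z_\lambda)$ is a critical point of $f_\lambda+g_\lambda$. Positive definiteness of the Hessian at a critical point does not depend on the coordinates. Hence $\nabla^2f_\lambda(u)\succ0$, and Lemma 1 gives (a). □

The displayed $g$ lowers each weighted optimal value by $\varepsilon^2|\lambda|^2/4$ and leaves the $x$-part of each minimizer unchanged.

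We turn to constraints and duality. Let $K=K_1\times K_2$, with both factors of positive dimension, and let $f=(\phi,g)$. For a right-hand side $r$, consider

**Primal problem (P$_r$)**
$$K_1\text{-minimize }\ \phi(x)\quad\text{subject to}\quad r-g(x)\in K_2 .$$

A feasible $\bar x$ is *efficient* if no feasible $x$ has $\phi(\bar x)-\phi(x)\in K_1\setminus\{0\}$. It is *weakly efficient* if no feasible $x$ has $\phi(\bar x)-\phi(x)\in\operatorname{int}K_1$.

The first-order Wolfe, Mond–Weir and mixed duals of (P$_r$) (see [16]) all impose
$$\nabla(\lambda^T\phi+\mu^Tg)(u)=0,\qquad\lambda\in K_1^*\setminus\{0\},\quad\mu\in K_2^*. \tag{18}$$
Apart from (18), they involve $u$ only through $\phi(u)$ and $g(u)$.

Suppose that $f$ satisfies the conditions of Theorem 1, and write the convex map $F\circ\psi$ as $(\hat\phi,\hat g)$. This gives

**Convex problem (CP$_r$)**
$$K_1\text{-minimize }\ \hat\phi(z)\quad\text{subject to}\quad r-\hat g(z)\in K_2,\quad z\in\Omega .$$

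**Theorem 4 (Transfer of duality).** *Let $f=(\phi,g)$ be smooth, coercive and locally convexifiable at its critical points, and put $j(x)=\psi^{-1}(x,0)$. For every $r$, the map $j$ is a bijection between the efficient solutions of (P$_r$) and (CP$_r$), and between their weakly efficient solutions. It also identifies their Wolfe, Mond–Weir and mixed duals, with the same multipliers and objective values.*

**Proof** Work in the coordinates $(x,w)=\psi(z)$. If $(x,w)$ is feasible and $w\ne0$, then $(x,0)$ is feasible and its objective is smaller by an element of $\operatorname{int}K_1$. Since $F(x,0)=f(x)$, the assertions about solutions follow.

Stationarity is invariant under $\psi$. For multipliers as in (18), the added term is a positive definite quadratic form in $w$. So $(u,w)$ is stationary exactly when $w=0$ and (18) holds. □

## 4 Special cases

**(i) Geodesically convex programs.** Let $\mathcal M$ be a Riemannian manifold diffeomorphic to $\mathbb R^n$, for example a Hadamard manifold. Let $f_1,\dots,f_k$ be smooth functions with compact sublevel sets and positive definite Riemannian Hessians. In coordinates, these Hessians are the components of the left side of (2), with $\Gamma$ given by the Christoffel symbols.

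Theorem 1 therefore gives positive numbers $b_{ij}$ and one diffeomorphism from a bounded open convex set onto $\mathcal M\times\mathbb R^N$ under which all the functions
$$f_i(x)+\sum_jb_{ij}w_j^2$$
have positive definite Euclidean Hessians. The same holds for any torsion-free connection. For instance, the result applies to the squared distances from $k$ positive definite matrices in the affine-invariant metric. Their weighted Karcher mean problems all become convex in the same coordinates.

**(ii) The added variables cannot be omitted in (i).** In the Klein model of the hyperbolic plane, let $a_i=(\tanh R)\,\omega_i$, where $\omega_1,\omega_2,\omega_3$ are unit vectors with sum $0$. Put
$$f_i(x)=\frac{\log\cosh d(x,a_i)}{\log\cosh R},\qquad\text{where}\quad\cosh d(x,a_i)=\frac{(1-a_i^Tx)\cosh R}{\sqrt{1-|x|^2}}.$$
The Riemannian Hessian of $\log\cosh d$ has eigenvalues $1$ and $\cosh^{-2}d$, so (i) applies.

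Let $\delta=\log4/\log\cosh R$. Then $f_i\ge0$, $f_i(a_i)=0$, $f_i(a_j)\le2+\delta$ and $\max_if_i\ge1$. At most one of the numbers $\omega_i^Tx$ exceeds $1/2$. Hence the two largest of the $f_i(x)$ differ by at most $\delta$.

Suppose that $f$ were convexifiable for arbitrarily large $R$. Restrict the convexified functions to convex combinations $\sum_i z_i\psi^{-1}(a_i)$. They are uniformly bounded, so a subsequence converges on the open simplex to convex functions $g_i(z)\le2(1-z_i)$. Their maximum $\bar g$ is at least $1$ and is everywhere attained by two indices.

At a point of differentiability of $\bar g$, its tangent affine function supports both of the corresponding $g_i$. That affine function is therefore at most $0$ at two vertices and at most $2$ at the third. So it is at most $2/3$ at the barycentre. Letting the point tend to the barycentre gives $\bar g\le2/3$ there, a contradiction. Thus $f$ is not convexifiable for large $R$.

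**(iii) The linear term cannot be omitted in Theorem 3.** Let $K=\mathbb R^4_+$. For $(t,y)\in\mathbb R\times\mathbb R^2$ put $\kappa=t^2|y|^2+|y|^4$ and
$$f_{1,2}=(t+1)^2+2y_{1,2}^2+\kappa,\qquad f_{3,4}=(t-1)^2+(y_1\pm y_2)^2+\kappa .$$
For weights with sum $1$, the derivative of $f_\lambda$ along $(0,y)$ is at least $4|y|^4$. So its only critical point is $y=0$, $t=\lambda_3+\lambda_4-\lambda_1-\lambda_2$. The Hessian there is positive definite, because either $t\ne0$ or both pairs of functions carry positive weight. Thus $f$ is regular.

Suppose that (2) held at the origin, and let $\gamma(y)$ be the $t$-component of $\Gamma(0,y)$. The first two inequalities in (2) give $\gamma(0,1)<0$ and $\gamma(1,0)<0$. The other two give $\gamma(1,\pm1)>0$. This contradicts the parallelogram law. By Theorem 1, no map of the form (4) built from $f$ is convexifiable.

## 5 Conclusions

For smooth coercive maps, and convexity with positive definite Hessians, the only obstruction to convexification after adding squares is the pointwise condition (2). An arbitrarily small linear term in the new variables removes this obstruction for every invex map in this class whose weighted sums have nondegenerate critical points.

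Two questions remain open. We do not know whether $N$ in Theorem 1 can be bounded in terms of $n$ and $k$ for $K=\mathbb R^k_+$ without the rank condition. We have also not treated general kernels $f(x,y)$ of symmetric dual programs. For these, the coordinates in each argument would have to serve all values of the other.

## References

[1] N. Boumal, C. Criscitiello, Q. Rebjock, Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972 (2026).

[2] S. Ceria, J. Soares, Convex programming for disjunctive convex optimization, Mathematical Programming 86 (1999) 595–614.

[3] V. Chandrasekaran, T. Duff, J. I. Rodriguez, K. Shu, Lagrangian dual sections: a topological perspective on hidden convexity, arXiv:2510.06112 (2025).

[4] B. D. Craven, Invex functions and constrained local minima, Bulletin of the Australian Mathematical Society 24 (1981) 357–366.

[5] B. D. Craven, Non-differentiable invex, Proceedings of the Centre for Mathematics and its Applications 36, Australian National University, 1999.

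[6] B. D. Craven, B. M. Glover, Invex functions and duality, Journal of the Australian Mathematical Society, Series A 39 (1985) 1–20.

[7] I. Fatkhullin, N. He, G. Lan, F. Wolf, Global solutions to non-convex functional constrained problems with hidden convexity, arXiv:2511.10626 (2025).

[8] W. Fenchel, Convex Cones, Sets and Functions, Lecture notes, Princeton University, 1953.

[9] M. Ghomi, The problem of optimal smoothing for convex functions, Proceedings of the American Mathematical Society 130 (2002) 2255–2259.

[10] L. Grüne, E. D. Sontag, F. R. Wirth, Asymptotic stability equals exponential stability, and ISS equals finite energy gain – if you twist your eyes, Systems and Control Letters 38 (1999) 127–134.

[11] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, Topology of Pareto sets of strongly convex problems, SIAM Journal on Optimization 30 (2020) 2659–2686.

[12] M. A. Hanson, On sufficiency of the Kuhn–Tucker conditions, Journal of Mathematical Analysis and Applications 80 (1981) 545–550.

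[13] N. Kailey, S. K. Gupta, Duality for mixed second-order programs with multiple arguments, Filomat 28 (2014) 397–410.

[14] R. Pini, Convexity along curves and invexity, Optimization 29 (1994) 301–309.

[15] T. Rapcsák, Geodesic convexity in nonlinear optimization, Journal of Optimization Theory and Applications 69 (1991) 169–183.

[16] Z. Xu, Mixed type duality in multiobjective programming problems, Journal of Mathematical Analysis and Applications 198 (1996) 621–635.

[17] M. Yan, Extension of convex function, Journal of Convex Analysis 21 (2014) 965–987.

[18] Y. Zheng, C.-F. Pai, Y. Tang, Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting, arXiv:2406.04001 (2024).
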